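\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=20truemm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Sharp Limits on the Loss of Trust under Institutional Moral Hazard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study how much trust a for-profit platform will sacrifice when it controls the ratings that buyers see. We extend the model of Chiba-Okabe and Plotkin, in which good and bad sellers spread by imitation, to any finite scale of noisy evidence and to Bayesian buyers who differ in their gains from trade. The platform commits to a rating policy and maximizes equilibrium revenue from a constant commission. We measure revenue at the purchase rates that keep the seller population at rest, in place of the original model's coin flip. With this accounting, distortion never pays when evidence is binary. It can pay with richer evidence, but the damage is bounded. If full disclosure leaves a share $\varepsilon$ of bad sellers, profit maximization adds less than $\min\{1/3,\sqrt{\varepsilon}\}$ to that share, and neither term can be improved over all markets. More precisely, for each commission and each bound on buyer heterogeneity, we determine which losses of trust can occur, up to cases of equality. The matching examples have three levels of evidence, and the platform's optimal policy is to report the middle level as the top one. Buyers are guaranteed a positive fraction of their full-disclosure utility if and only if the bound on heterogeneity lies below an explicit threshold set by the commission.
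\end{abstract}

\section{Introduction}

Trade among strangers often depends on an institution that collects evidence about sellers and publishes ratings. An institution paid by commission has a reason to make those ratings generous. It also has a reason to hold back, because generous ratings reward cheating, and cheating drives buyers away.

Chiba-Okabe and Plotkin \cite{cop} formalized this tension in a trust game with Bayesian buyers and sellers who imitate successful peers. For binary signals and identical buyers, they argued that platforms have an inherent incentive to inflate ratings, restrained by the need to keep good sellers in the market. They named multi-level ratings and heterogeneous agents among the features their analysis leaves out. Their account raises a quantitative question: how many good sellers can this institutional moral hazard cost?

The question is related to Bayesian persuasion \cite{kg}, especially with heterogeneous receivers \cite{kmzl} or endogenous quality. Boleslavsky and Kim \cite{bk} characterize optimal signals when hidden effort determines the distribution of the state. Zapechelnyuk \cite{zap} and Saeedi and Shourideh \cite{ss} characterize ratings that motivate a producer. These studies solve for the best policy in a given environment. Agrawal, Feng and Tang \cite{aft} prove guarantees that hold across environments, but for the revenue of simple disclosure rules with exogenous quality. Evolutionary models have also been used to study biased ratings on platforms \cite{smit}. We know of no earlier sharp bound, uniform over evidence and buyer populations, on the quality lost to a platform's pursuit of commissions.

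In this study, the platform may turn its evidence into ratings in any way it likes. We compare the equilibrium it prefers with the best equilibrium under full disclosure. We make one change to the accounting of \cite{cop}: sales are counted at the purchase rates that hold the seller population at rest. This reverses the effect of false positives on revenue in the original model. A profit-maximizing platform then lowers trust only if the evidence has at least three levels and buyers are not all alike.

Our main result is a lower bound on the share of good sellers that such a platform maintains, together with matching examples for every commission and every bound on buyer heterogeneity. It implies that the platform turns fewer than a third of all sellers from good to bad. It also implies a square-root law. If full disclosure would leave one bad seller in ten thousand, profit maximization can leave about one in a hundred when buyers are diverse enough, and no more. Finally, we find the exact degree of heterogeneity at which buyers lose any guarantee on their utility.

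\section{Model}

As in \cite{cop}, an infinite population of sellers trades on one platform. A good seller earns $r-c$ per sale and a bad seller earns $1-c$, where $c$ is the commission and $0<c<r<1$. We omit inactive sellers, who are displaced whenever trade persists. We write $\xi\in(0,1)$ for the share of good sellers, and
\[
n\triangleq\frac{1-\xi}{\xi},\qquad \rho\triangleq\frac{r-c}{1-c}\in(0,1)
\]
for the odds that a seller is bad and the ratio of the two margins.

At each encounter the platform observes \emph{evidence} about the seller. The evidence takes finitely many levels, each with positive probability under both seller types. A \emph{policy} is a fixed, publicly known, possibly random map from evidence to a finite set of ratings. \emph{Full disclosure} reports the evidence itself. If rating $s$ has probability $\alpha_s$ for a good seller and $\beta_s$ for a bad one, its likelihood ratio is $\alpha_s/\beta_s$. We assume that some evidence level has likelihood ratio above $1/\rho$. For binary evidence this is the condition $\alpha(r-c)>\beta(1-c)$ of \cite{cop}.

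Buyers belong to finitely many classes $j$, with shares $\mu_j>0$. A buyer in class $j$ gains $\gamma_j>0$ by purchasing from a good seller and loses $1$ by purchasing from a bad one. Knowing $\xi$, the buyer purchases if the likelihood ratio of the rating exceeds the threshold $k_j=n/\gamma_j$, declines if it is smaller, and may randomize at equality. We measure \emph{heterogeneity} by $\gamma_{\max}/\gamma_{\min}$. The original model has one class, with $\gamma=r$.

Let $q_G$ and $q_B$ be the probabilities that a good and a bad seller make a sale. The replicator equation is
\begin{equation}\label{eq:rep}
\dot\xi=(1-c)\,\xi(1-\xi)\,\Delta,\qquad \Delta\triangleq\rho q_G-q_B .
\end{equation}
An \emph{equilibrium} of a policy is a share $\xi\in(0,1)$ together with buyer best responses for which $\Delta=0$. This includes every interior rest point in the sense of Filippov \cite{fil}, the solution concept used in \cite{cop}. At an equilibrium we write $q=q_G$, so that $q_B=\rho q$, and the platform's revenue is
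\begin{equation}\label{eq:rev}
\Pi=c\,q\,w(\xi),\qquad w(\xi)\triangleq\xi+\rho(1-\xi).
\end{equation}
An equilibrium is \emph{profit-maximizing} if it maximizes $\Pi$ over all policies and all their equilibria. Our benchmark $\xi_0$, with odds $n_0$, is the highest equilibrium share of good sellers under full disclosure. Both exist and have positive sales (see Methods).

\section{Results}

\subsection*{Long-Run Revenue of the Market}

We first explain how Equation~\ref{eq:rev} differs from the revenue defined in \cite{cop}. Consider their model, with true-positive rate $\alpha$ and false-positive rate $\beta<\rho\alpha$, and put $\ell=(1-\alpha)/(1-\beta)$. The stable state is $n=r\ell$, where buyers are exactly indifferent about a seller with the bad signal. Their revenue formula assumes that such a seller makes a sale with probability $1/2$.

That probability generally gives $\Delta\ne0$. But $\log[\xi/(1-\xi)]$ has derivative $(1-c)\Delta$, so $\Delta$ must average to zero along any trajectory that stays near the stable state. The purchase rate is therefore fixed by the sellers' payoffs, as in a mixed equilibrium of an inspection game \cite{tse}. The supplement of \cite{cop} notes a related issue for finite populations, where revenue depends on the time spent on each side of the stable state.

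Buyers refuse only the bad signal, so $1-q_G=\ell(1-q_B)$. Together with $q_B=\rho q_G$, this gives
\[
\Pi=c\cdot\frac{1-\ell}{1-\rho\ell}\cdot\frac{1+\rho r\ell}{1+r\ell}.
\]
Both fractions decrease in $\ell$. Revenue therefore \emph{falls} with the false-positive rate whenever $\alpha<1$. For $r=0.85$, $c=0.72$ and $\alpha=0.6$, raising $\beta$ from $0$ to $0.2$ raises sales from $0.724$ to $0.740$ under the coin flip, but lowers them from $0.637$ to $0.547$ under Equation~\ref{eq:rev}. More generally, a profitable loss of trust needs two ingredients that the original model lacks.

\begin{proposition}\label{prop}
If the evidence has two levels, then full disclosure attains the maximal revenue and every profit-maximizing equilibrium has $\xi=\xi_0$. If buyers are identical, then every profit-maximizing equilibrium has $\xi\ge\xi_0$, whatever the evidence.
\end{proposition}

\subsection*{Platform Incentives}

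\subsubsection*{A market in which inflation pays}

Three evidence levels and two buyer classes are enough. Let $r=0.8$ and $c=0.6$, so that $\rho=1/2$, and let the evidence be distributed as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & bottom & middle & top\\
\midrule
good seller & 0.030 & 0.078 & 0.892\\
bad seller & 0.600 & 0.390 & 0.010\\
\bottomrule
\end{tabular}
\end{center}
Suppose that $45\%$ of buyers are tolerant, with $\gamma=0.8$, and $55\%$ are cautious, with $\gamma=0.02$. Under full disclosure, $0.4\%$ of sellers are bad and $94.2\%$ of encounters end in a sale. The platform maximizes revenue by reporting the middle level as the top one. Sales then rise to $95.6\%$, and the share of bad sellers rises to $3.8\%$ (see Methods).

The gain comes from changing which buyers discipline the sellers. Under full disclosure the cautious buyers do so, and their refusals of the middle level cost good sellers many sales. Inflation stops those refusals. Cheating then spreads until the tolerant buyers begin to refuse the bottom level, which punishes bad sellers at a smaller cost in sales to good ones.

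\subsubsection*{A lower bound on trust}

For shares $\xi<\xi_0$, let $\Lambda\triangleq n/n_0>1$ be the factor by which the odds of a bad seller increase. For $H>\Lambda$ define
\[
R(\Lambda,H)\triangleq
\begin{cases}
\dfrac{(1-\rho)\Lambda}{\Lambda-\rho H} & \text{if } H\le 1/\rho,\\[2ex]
\dfrac{\Lambda-\Lambda/H}{\Lambda-1} & \text{if } 1/\rho\le H\le\Lambda/\rho,\\[2ex]
\dfrac{\Lambda-\rho}{\Lambda-1} & \text{if } H\ge\Lambda/\rho .
\end{cases}
\]
The proof of the next theorem shows that $R$ bounds the factor by which the platform's optimal policy raises $q$. That gain must offset the fall in $w$.

\begin{theorem}\label{thm:bound}
Consider any market with heterogeneity at most $H$. If a profit-maximizing equilibrium has $\xi<\xi_0$, then
\begin{equation}\label{eq:main}
\Lambda<H\qquad\text{and}\qquad \frac{w(\xi_0)}{w(\xi)}\le R(\Lambda,H).
\end{equation}
Moreover, whatever the heterogeneity, $w(\xi_0)/w(\xi)\le(\Lambda-\rho)/(\Lambda-1)$ at every equilibrium with $\xi<\xi_0$ that earns at least as much as a full-disclosure equilibrium at $\xi_0$.
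\end{theorem}

\begin{corollary}\label{cor}
If an equilibrium with $\xi<\xi_0$ earns at least as much as a full-disclosure equilibrium at $\xi_0$, then
\begin{equation}\label{eq:sqrt}
(\xi_0-\xi)^2\le(1-\xi_0)\,\xi\,w(\xi),
\end{equation}
and in particular
\[
\xi>\xi_0-\min\left\{\tfrac13,\ \sqrt{1-\xi_0}\right\}.
\]
\end{corollary}

These bounds also cover a platform that chooses a constant commission and pays for its evidence, since they apply to whichever commission and evidence it selects. Corollary~\ref{cor} covers a platform that must pay to distort its evidence as well, because it will do so only if revenue rises.

\subsubsection*{The bound cannot be improved}

Every loss of trust that satisfies Equation~\ref{eq:main} strictly occurs in some market, through the kind of inflation seen in the example.

\begin{theorem}\label{thm:sharp}
Fix $r$, $c$, $H$ and shares $0<\xi<\xi_0<1$ for which both inequalities in Equation~\ref{eq:main} are strict. There is a market with three evidence levels, three buyer classes and heterogeneity at most $H$ in which:
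\begin{enumerate}
\item[(a)] Under full disclosure, $\xi_0$ is the only equilibrium share with positive sales, and it is asymptotically stable. No policy has an equilibrium above $\xi_0$.
\item[(b)] When the middle level is reported as the top one, $\xi$ is the only equilibrium share with positive sales, and it is asymptotically stable.
\item[(c)] The equilibrium in (b) is profit-maximizing, and every profit-maximizing equilibrium has share $\xi$.
\end{enumerate}
\end{theorem}

When $H\ge\Lambda/\rho$, Equation~\ref{eq:main} is equivalent to Equation~\ref{eq:sqrt}. Both terms in Corollary~\ref{cor} are therefore best possible. For any $\rho$ and any $\theta\in(0,1)$, the loss $\xi_0-\xi=\theta\sqrt{1-\xi_0}$ satisfies Equation~\ref{eq:sqrt} strictly once $\xi_0$ is close to $1$. This loss needs heterogeneity of order $(1-\xi_0)^{-1/2}$. For any $d\in(0,1/3)$, the shares $\xi=(1-d)/2$ and $\xi_0=(1+d)/2$ satisfy it strictly once $\rho$ is close to $1$. Here $\Lambda<4$, so heterogeneity $4$ suffices.

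\subsection*{Social utility for buyers}

When a profit-maximizing platform lowers $\xi$ it must raise $q$. Each seller, good or bad, earns $(r-c)q$ in equilibrium, so the cost falls on buyers. Let $U$ be the average buyer payoff at a profit-maximizing equilibrium, and $U_0$ the average under full disclosure at $\xi_0$.

\begin{theorem}\label{thm:welfare}
If $H<1/\rho$, then every market with heterogeneity at most $H$ satisfies
\[
U\ge\frac{1-\rho H}{H^2}\,U_0 .
\]
If $H\ge1/\rho$, then for any $\delta>0$ the market in Theorem~\ref{thm:sharp} can be chosen so that $U<\delta U_0$ at every profit-maximizing equilibrium.
\end{theorem}

Because $R>1$, Theorem~\ref{thm:sharp} applies to any fixed $\Lambda\in(1,H)$ when both shares are close to $1$. At or above the threshold, buyers can thus lose nearly all of their utility even though nearly all sellers remain good. The threshold $1/\rho=(1-c)/(r-c)$ increases with the commission. This agrees in direction with the finding of \cite{cop} that high commissions discipline the platform.

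\section{Discussion}

Chiba-Okabe and Plotkin proposed that a platform's distortion of ratings limits itself. Our results give the exact size of that limit, and they identify a different source for the distortion. With binary evidence, extra sales by mislabeled bad sellers are offset by the refusals needed to stop those sellers from spreading. With richer evidence and diverse buyers, inflation can pay because it shifts those refusals to buyers who act only on strong evidence, and who act only once cheating is common.

Pooling weak evidence with strong evidence is the standard device of Bayesian persuasion \cite{kg}, and the need to persuade while preserving incentives is central to \cite{bk}. The bounds here come from a further consequence of imitation: every equilibrium, under every policy, has the same ratio $q_B/q_G$. This lets us add inequalities for individual buyers into a bound for the whole market.

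Our analysis assumes that the platform commits to one policy and one commission and cares only about long-run revenue. Buyers know the policy and the share of good sellers, and evidence depends only on a seller's current type. The matching examples hold the commission fixed. Those that match a given finite $H$, including those in Theorem~\ref{thm:welfare}, may have little trade, although the examples for Corollary~\ref{cor} can have $q$ close to $1$ if heterogeneity is unrestricted. We do not settle equality in Equation~\ref{eq:main}, and in Theorem~\ref{thm:welfare} only the threshold is claimed to be sharp.

\section{Methods}

\subsection{Market Dynamics}

We describe a buyer's behavior by the point $x=(b,g)$ of purchase probabilities from a bad and a good seller. The points available under a policy form the polygon
\[
K'=\Big\{\textstyle\sum_s d_s(\beta_s,\alpha_s):0\le d_s\le1\Big\}.
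\]
It is convex, symmetric about $(\frac12,\frac12)$, and contains $(0,0)$ and $(1,1)$. It lies inside the polygon $K$ of full disclosure. A buyer with threshold $k$ maximizes $g-kb$ over $K'$, and any maximizer has $g\ge b$. The \emph{mean} $\sum_j\mu_jx_j$ equals $(q_B,q_G)$. We use three facts.

\paragraph{Menus.} Blackwell's theorem for two states \cite{bla} says that if the polygon of one finite experiment is contained in that of another, then the first can be obtained from the second by a random map. Let $X\subset K$ be a convex polygon containing $(0,0)$ and $(1,1)$. The edges of its upper boundary define an experiment, with one rating per edge, whose polygon lies in $K$. Hence there is a policy whose best responses are exactly the maximizers of $g-kb$ over $X$. We say that the platform \emph{offers} $X$. A related equivalence of menus and public signals appears in \cite{kmzl}.

\paragraph{Intermediate values.} Let $I(t)$ be a nonempty compact interval for each $t$ in a compact interval, and suppose the graph of $I$ is compact. If $I$ takes both a nonnegative and a nonpositive value, then $0\in I(t)$ for some $t$. Indeed, the sets where $\max I\ge0$ and where $\min I\le0$ are closed, nonempty and cover the interval, so they meet.

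\paragraph{Lower odds.} Fix a policy. Strictly lowering $n$ can only increase each buyer's purchase probability at each rating. The possible values of $\Delta$ at each $n$ form an interval, with closed graph. For small $n$ everyone buys, and $\Delta=\rho-1<0$. So if $\Delta\ge0$ is possible at odds $n$, the policy has an equilibrium at odds at most $n$. If $\Delta>0$ when all ties are resolved by buying, the same behavior persists just below $n$, and there is an equilibrium at odds strictly below $n$.

\medskip
Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme likelihood ratios of the evidence. The last observation, applied to full disclosure at $n=\gamma_{\max}\lambda_{\max}$, gives an equilibrium with positive sales. All equilibria with positive sales have $n\in[\gamma_{\min}\lambda_{\min},\gamma_{\max}\lambda_{\max}]$. By the closed graph, $\xi_0$ exists, and by monotonicity it has positive sales. By the menu fact, the equilibria of all policies are the tuples $(n,(x_j))$ with $x_j\in K$ and $\Delta=0$ in which class $j$ weakly prefers $x_j$ to $(0,0)$, to $(1,1)$ and to every $x_i$. These conditions are closed, so a profit-maximizing equilibrium exists.

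\begin{proof}[Proof of Proposition~\ref{prop}]
Let the favorable level have probabilities $\alpha$ and $\beta$. Let $u$ and $v$ be the probabilities of a sale given favorable and unfavorable evidence. With $A=\rho\alpha-\beta>0$ we have $\Delta=Au-(A+1-\rho)v$. In equilibrium, $v$ and hence $q$ are fixed positive multiples of $u$.

Take any equilibrium, at odds $n$. Each rating's likelihood ratio lies between those of the two levels. Switch to full disclosure at the same odds, and resolve ties by buying at the favorable level and declining at the other. This gives $\bar u\ge u$ and $\bar v\le v$, so $\Delta\ge0$. Now move the ties at the unfavorable level continuously toward buying. Either $\Delta$ reaches zero, or it stays positive and there is an equilibrium at strictly lower odds. In both cases full disclosure has an equilibrium with $\xi$ and $u$ at least as large as before. By monotonicity it has one at $\xi_0$ with $q$ at least as large. Since $w$ is strictly increasing, the first claim follows. The second is the case $H=1$ of Theorem~\ref{thm:bound}, proved next.
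\end{proof}

\subsection{Platform Incentives}

Fix a full-disclosure equilibrium at $\xi_0$, with sales probability $q_0$ and thresholds $k^0_j=n_0/\gamma_j$. The first lemma bounds the gain over this equilibrium. It uses two conditions on points $x'_j=(b'_j,g'_j)$:
\begin{align}
g'_j-\ell b'_j&\le1-\ell,\label{eq:A}\\
g'_j-k'_jb'_j&\ge\max\{0,1-k'_j\}.\label{eq:B}
\end{align}

\begin{lemma}\label{lem:compare}
Let $\ell\in[0,1]$ and $C\ge0$. Suppose that the points $x'_j\in K$ have mean $(\rho q',q')$ and satisfy Equation~\ref{eq:A}. Suppose also that whenever $k^0_j>\ell$ there is $k'_j>k^0_j$ satisfying Equation~\ref{eq:B} and $k^0_j-\ell\le C(k'_j-k^0_j)$. Then
\[
\frac{q'}{q_0}\le1+C\,\frac{1-\rho}{1-\rho\ell}\le1+C.
\]
\end{lemma}

\begin{proof}
Fix a class, drop its index, and let $(b,g)$ be its full-disclosure choice, at threshold $k=k^0$. We claim that
\begin{equation}\label{eq:one}
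(g'-\ell b')-(g-\ell b)\le C(g-b).
\end{equation}
If $k\le\ell$, comparison with $(1,1)$ gives $1-g\le k(1-b)\le\ell(1-b)$. The left side of Equation~\ref{eq:one} is then nonpositive by Equation~\ref{eq:A}, and the right side is nonnegative.

If $k>\ell$, optimality over $K$ gives $g'-g\le k(b'-b)$. The left side is therefore at most $(k-\ell)(b'-b)$. The same inequality gives
\[
(k'-k)(b'-b)\le(g-k'b)-(g'-k'b')\le(g-k'b)-b(1-k')=g-b,
\]
where the second step uses Equation~\ref{eq:B} and $0\le b\le1$. Multiplying by $(k-\ell)/(k'-k)\le C$ proves the claim. Averaging Equation~\ref{eq:one} over classes yields $(1-\rho\ell)(q'-q_0)\le C(1-\rho)q_0$.
\end{proof}

The second lemma uses the optimality of the platform's policy. Define
\[
q^*\triangleq\max\{q:(\rho q,q)\in K\}>0,\qquad \ell^*\triangleq\frac{1-q^*}{1-\rho q^*}<1.
\]
Every equilibrium has $q\le q^*$.

\begin{lemma}\label{lem:reform}
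Let a profit-maximizing equilibrium have odds $n$ and sales probability $q$. Let $0<n'<n$ and $k'_j=n'/\gamma_j$. Then there are $\ell\in(n'/\gamma_{\max},\ell^*]$ and points $x'_j\in K$ with mean $(\rho q',q')$, where $q'\ge q$, that satisfy Equation~\ref{eq:A} for all $j$ and Equation~\ref{eq:B} whenever $k'_j\ge\ell$. In particular, $n\le\gamma_{\max}\ell^*$.
\end{lemma}

\begin{proof}
We show that the platform could lower the odds to $n'$ without reducing $q$ if it could forbid some purchases. By optimality, some buyers must want to make those purchases.

\emph{Step 1: restricted menus.} Let $f$ be the upper boundary of $K$, which is concave and piecewise linear, and put $t^*=\rho q^*$. By the definition of $q^*$, we have $f(t)<t/\rho$ for $t>t^*$ and $f(t^*)=q^*$. So the right derivative of $f$ is below $1/\rho$ on $[t^*,1)$. Let $K'$ be the polygon of the optimal policy. For $t\in[t^*,1]$ put
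\[
p_t=(t,f(t)),\qquad Y_t=\big(K'\cap\{b\le t\}\big)\cup\{p_t\},\qquad X_t=\operatorname{conv}Y_t.
\]
Let $I(t)$ be the set of values of $\Delta$ obtained when each class maximizes $g-k'_jb$ over $X_t$. The polygon $X_t$ varies continuously with $t$, so $I$ is interval-valued with compact graph.

The polygon $X_{t^*}$ contains $(b,b/\rho)$ for every $b\in[0,t^*]$. All its maximizers thus have $\rho g\ge b$, and $I(t^*)\subset[0,\infty)$. At the other end, $X_1=K'$. If $I(1)$ contained a nonnegative value, the optimal policy would have an equilibrium at odds at most $n'$ with sales probability at least $q$. That equilibrium would earn strictly more. Hence $I(1)\subset(-\infty,0)$, and $0\in I(t)$ for some $t<1$. Fix this $t$ and maximizers $x'_j$ with mean $(\rho q',q')$.

\emph{Step 2: $q'\ge q$.} Let $\lambda<1/\rho$ be the right derivative of $f$ at $t$, so that $p_t$ maximizes $g-\lambda b$ over $K$. Fix a class, and let $(b,g)\in K'$ be its choice in the profit-maximizing equilibrium, at threshold $k>k'$. We claim that $g'-\lambda b'\ge g-\lambda b$.

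The point $x'$ is a convex combination of maximizers in $Y_t$, so we may assume $x'\in Y_t$. If $b'=t$ then $x'=p_t$ and the claim holds. Otherwise $x'\in K'$, $b'<t$, and
\[
k'(t-b')\ge f(t)-g'\ge\lambda(t-b').
\]
So $k'\ge\lambda$, and at threshold $k'$ the point $p_t$ is at least as good as every point of $K$ to its right. It follows that $x'$ is optimal in all of $K'$ at threshold $k'$. The two optimality conditions give
\[
k'(b'-b)\le g'-g\le k(b'-b).
\]
Thus $b'\ge b$ and $g'-g\ge\lambda(b'-b)$, as claimed. Averaging gives $(1-\rho\lambda)q'\ge(1-\rho\lambda)q$.

\emph{Step 3: the restriction binds.} Put $\ell=(1-f(t))/(1-t)$. Concavity of $f$ gives $\ell\le\ell^*$. It also gives $f(b)-\ell b\le1-\ell$ for $b\le t$, which implies Equation~\ref{eq:A}. A class with $k'_j\ge\ell$ weakly prefers $p_t$ to $(1,1)$. Since $X_t$ contains $p_t$ and $(0,0)$, that class satisfies Equation~\ref{eq:B}.

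If every class had $k'_j\ge\ell$, the platform could offer $\operatorname{conv}(X_t\cup\{(1,1)\})$, and the points $x'_j$ would form an equilibrium at odds $n'$ with strictly more revenue. Hence $n'/\gamma_{\max}<\ell$. Letting $n'\uparrow n$ gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
An equilibrium with $\xi<\xi_0$ that earns at least the benchmark revenue has $q/q_0\ge w(\xi_0)/w(\xi)>1$. We bound $q/q_0$ by applying Lemma~\ref{lem:compare} in three ways.

First, take $\ell=0$, let $x'_j$ be the choices in this equilibrium, and put $k'_j=\Lambda k^0_j$ and $C=1/(\Lambda-1)$. The lemma gives $q/q_0\le(\Lambda-\rho)/(\Lambda-1)$. This proves the last sentence of the theorem and the third case of $R$.

Second, suppose the equilibrium is profit-maximizing. Take $\Lambda'\in(1,\Lambda)$ and apply Lemma~\ref{lem:reform} at $n'=\Lambda'n_0$. Then
\[
\Lambda'k^0_j=k'_j\le Hn'/\gamma_{\max}<H\ell,
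\]
so Lemma~\ref{lem:compare} applies with $C=\max\{0,1-\Lambda'/H\}/(\Lambda'-1)$. Letting $\Lambda'\uparrow\Lambda$,
\[
1<\frac{q}{q_0}\le1+\frac{\max\{0,1-\Lambda/H\}}{\Lambda-1}.
\]
This forces $\Lambda<H$ and gives the second case of $R$.

Third, suppose also that $H\le1/\rho$. Take $\ell=\ell^*$, $x'_j=(\rho q^*,q^*)$ and $k'_j=1/\rho$, so that Equations~\ref{eq:A} and~\ref{eq:B} hold with equality. Lemma~\ref{lem:reform} gives $k^0_j\le H\ell^*/\Lambda<1/\rho$, and hence
\[
\frac{k^0_j-\ell^*}{1/\rho-k^0_j}\le\frac{(H/\Lambda-1)\ell^*}{1/\rho-H\ell^*/\Lambda}\le\frac{H/\Lambda-1}{1/\rho-H/\Lambda}.
\]
With $C$ equal to the last expression, $q/q_0\le q^*/q_0\le1+C=(1-\rho)\Lambda/(\Lambda-\rho H)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Put $d=\xi_0-\xi$. Then $w(\xi_0)/w(\xi)=1+(1-\rho)d/w(\xi)$ and $\Lambda-1=d/[\xi(1-\xi_0)]$. The inequality $w(\xi_0)/w(\xi)\le1+(1-\rho)/(\Lambda-1)$ is therefore equivalent to Equation~\ref{eq:sqrt}. It implies $d^2<\xi(1-\xi_0)$, and so $d<\sqrt{1-\xi_0}$. The two factors $\xi$ and $1-\xi_0$ sum to $1-d$, so it also implies $d<(1-d)/2$, or $d<1/3$.
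\end{proof}

\subsection{Construction of the Markets}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $n$ and $n_0$ be the prescribed odds, and write $\nu$ for the odds in an arbitrary state.

\emph{Parameters.} Put $h=\min\{H,\Lambda/\rho\}>\Lambda$ and $\hat h=\max\{h,1/\rho\}$. In all three cases, $R=(\hat h-1)/(\hat h-h/\Lambda)$. For $\ell\in(0,1)$ let $m=h\ell/\Lambda$ and $L=\hat h/\ell$. Then
\begin{equation}\label{eq:order}
\ell<1,\qquad \ell<m<1/\rho<L,\qquad \Lambda m<L.
\end{equation}
Choose $\ell$ so close to $1$ that
\begin{equation}\label{eq:gain}
1+\frac{1-\rho}{1-\rho\ell}\cdot\frac{m-\ell}{L-m}>\frac{w(\xi_0)}{w(\xi)}.
\end{equation}
This is possible because the left side tends to $R$. Define
\[
\beta=\frac{1-\ell}{L-\ell},\qquad\alpha=L\beta,\qquad a=(L-m)\beta,\qquad \hat q=\frac{a}{1-\rho+\rho a}.
\]

\emph{The market.} Let $M$ be large and $\tau=a/(M-m)$. A bad seller produces bottom, middle and top evidence with probabilities $1-\beta$, $\beta-\tau$ and $\tau$. The likelihood ratios are $\ell$, $m$ and $M$. A good seller thus produces middle or top evidence with probability $m\beta+a=\alpha$, and bottom evidence with probability $\ell(1-\beta)=1-\alpha$. Put $D=(\rho M-1)\tau$. Every point of $K$ satisfies
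\begin{equation}\label{eq:faces}
\rho g-b\le D,\qquad g-mb\le a,\qquad g-\ell b\le1-\ell.
\end{equation}
The buyers are cautious, intermediate or tolerant:
\begin{center}
\begin{tabular}{lccl}
\toprule
class & gain $\gamma$ & threshold at odds $\nu$ & share\\
\midrule
$C$ & $n_0/m$ & $m\nu/n_0$ & $\mu_C=(1-1/M)(1-\rho)/(1-\rho+D)$\\
$I$ & $n_0/\ell$ & $\ell\nu/n_0$ & $\mu_I=2/M$\\
$T$ & $n/\ell$ & $\ell\nu/n$ & $\mu_T=1-\mu_C-\mu_I$\\
\bottomrule
\end{tabular}
\end{center}
The heterogeneity is $\Lambda m/\ell=h\le H$, and the shares satisfy $\mu_CD=(\mu_T+1/M)(1-\rho)$. As $M\to\infty$ we have $D\to\rho a$ and $\mu_T\to\rho\hat q>0$. We will use the identity $(1-\rho\hat q)a=(1-\rho)\hat q$.

\emph{Part (a).} If $\nu<n_0$, classes $I$ and $T$ always buy, under any policy. So
\[
\Delta\le\mu_CD-(\mu_T+2/M)(1-\rho)=-(1-\rho)/M.
\]
Now take full disclosure and $\nu>n_0$. Class $I$ refuses the bottom level, so its contribution to $\Delta$ is nonnegative, because $D>0$ and $\rho\alpha>\beta$. If the threshold of class $C$ is below $M$, that class buys at the top level only, and
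\[
\Delta\ge\mu_CD-\mu_T(1-\rho)=(1-\rho)/M.
\]
Otherwise, for large $M$, all three thresholds exceed $m$. Only the top level can then sell, and $\Delta>0$ whenever there are sales. These signs prove (a).

\emph{Part (b).} Merging the middle and top levels gives a high rating with likelihood ratio $L$ and a low rating with ratio $\ell$. If $\nu>n$, only the high rating can sell, so $\Delta>0$ whenever there are sales. If class $T$ always buys, as it must when $\nu<n$, then
\[
\Delta\le(1-\mu_T)(\rho\alpha-\beta)-\mu_T(1-\rho)\ \longrightarrow\ (1-\rho\hat q)\,\beta(\rho m-1)<0
\]
as $M\to\infty$. At and near $\nu=n$, Equation~\ref{eq:order} shows that all classes accept the high rating and that $C$ and $I$ refuse the low one. At $\nu=n$, class $T$ is indifferent about the low rating, and one purchase probability gives $\Delta=0$. This proves (b).

\emph{Part (c).} In the equilibrium of (b), every class satisfies the last inequality of Equation~\ref{eq:faces} with equality. Hence $q=q^*=(1-\ell)/(1-\rho\ell)$, the largest possible value, and every equilibrium with $\nu>n$ earns strictly less. By (a), only $n_0\le\nu<n$ remains. There class $T$ always buys, and the second inequality of Equation~\ref{eq:faces} gives, for every policy,
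\begin{equation}\label{eq:cap}
(1-\rho m)\,q\le\mu_T(1-m)+(1-\mu_T)a.
\end{equation}
The right side tends to $(1-\rho m)\hat q$ as $M\to\infty$. These equilibria therefore earn at most $c(\hat q+o(1))w(\xi_0)$. Finally,
\[
\frac{q^*}{\hat q}=\frac{1-\ell}{1-\rho\ell}\Big(\rho+\frac{1-\rho}{a}\Big)=1+\frac{1-\rho}{1-\rho\ell}\cdot\frac{m-\ell}{L-m}.
\]
By Equation~\ref{eq:gain}, they earn strictly less than $cq^*w(\xi)$ once $M$ is large.
\end{proof}

Apart from the bound on heterogeneity, the proof uses only Equations~\ref{eq:order} and~\ref{eq:gain}. If heterogeneity is unrestricted we may instead take $m=1/(\rho\Lambda)$, $L\downarrow1/\rho$ and $\ell\downarrow0$. The left side of Equation~\ref{eq:gain} then tends to $(\Lambda-\rho)/(\Lambda-1)$, and $q^*\to1$.

The two-class example in Results has $\ell=0.05$, $m=0.2$, $M=89.2$, $L=2.425$ and $a=0.89$. When tolerant buyers always buy, $\Delta=0.0148$ if cautious buyers accept only the top level, and $\Delta<0$ if they also accept the middle one. The sign arguments above give $n_0=0.004$ under full disclosure and $n=0.04$ under inflation. At $n=0.04$ we have $q=q^*=38/39$ and $qw>0.955$. At lower odds, Equation~\ref{eq:cap} gives $q\le0.8495/0.9<0.944$ under every policy, with equality in the first bound under full disclosure. Inflation is therefore optimal.

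\subsection{Social Utility}

\begin{proof}[Proof of Theorem~\ref{thm:welfare}]
The average buyer payoff at an equilibrium is $\xi\sum_j\mu_j(\gamma_jg_j-nb_j)$, and each term is nonnegative. Suppose $H<1/\rho$. Lemma~\ref{lem:reform} gives $n\le\gamma_{\max}\le H\gamma_{\min}$, so
\[
U\ge\xi q(\gamma_{\min}-\rho n)\ge\xi q\,\gamma_{\min}(1-\rho H),\qquad U_0\le\xi_0q_0\,H\gamma_{\min}.
\]
Since $w(\xi)=\xi(1+\rho n)$, profit maximization and Theorem~\ref{thm:bound} give
\[
\frac{\xi q}{\xi_0q_0}\ge\frac{1+\rho n_0}{1+\rho n}\ge\min\Big\{1,\frac{n_0}{n}\Big\}\ge\frac1H .
\]
This proves the first claim.

Now let $H\ge1/\rho$ and take the market constructed for Theorem~\ref{thm:sharp}, where now $\hat h=h$. The cautious class alone gives $U_0\ge\xi_0\mu_C\gamma_Ca$. A profit-maximizing equilibrium has odds $n$ and $q=q^*$. Every class therefore chooses a point with $g-\ell b=1-\ell$, which lies on the edge of $K$ from $(\beta,\alpha)$ to $(1,1)$. Class $C$ has threshold $\Lambda m>\ell$, so its value of $g-kb$ is at most $\beta(L-\Lambda m)$. The other classes have $g-kb\le1-\ell$ and $\gamma\le h\gamma_C$. Hence
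\[
\frac{U}{U_0}\le\frac{L-\Lambda m}{L-m}+\frac{1-\mu_C}{\mu_C}\cdot\frac{h(1-\ell)}{a}\ \longrightarrow\ \frac{1-\ell^2}{1-\ell^2/\Lambda}+\frac{\rho h(1-\ell)}{1-\rho}
\]
as $M\to\infty$. Choosing $\ell$ close to $1$, and then $M$ large, makes this bound smaller than $\delta$.
\end{proof}

\end{document}
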